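# Completeness of a calculus for instrumental variables

Claude

*Autonomous unpublished manuscript*

**Abstract**:

In the model $Y=f(X,U)$, $X=g(Z,U)$, Wong (2021) identified the mean of $\partial Y/\partial X$ given $Z$ by assuming that each $\partial Y/\partial X_j$ is conditionally uncorrelated with each $\partial X_j/\partial Z_i$. We ask what else this assumption identifies. We consider smooth models with bounded variables, a first stage of full rank and a smooth positive observed density. In this setting three rules generate every identified average of a smooth function of $X$, $Y$ and finitely many structural derivatives at a given value of $Z$. Among averages of a single derivative of $f$ with first-stage weights, only three families are identified: first order effects, the curvature when there is one treatment, and a Jacobian-weighted interaction when there are exactly two.

## 1) Introduction

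This paper studies how much can be learned from the assumption behind the instrumental variable calculus of Wong (2021). The model is

$$Y=f(X,U),\qquad X=g(Z,U),\qquad (1)$$

where $X$ is a vector of $n$ continuous treatments, $Z$ is a vector of $m$ continuous instruments independent of $U$, and the distribution of $U$ is unrestricted. Write $h_j, h_{jl},\dots$ for the derivatives of $f$ in $x$ evaluated at $(X,U)$, and $k_{ij}=(\partial g_j/\partial z_i)(Z,U)$. Let $E_z$ denote expectation given $Z=z$, let $\partial_i=\partial/\partial z_i$, and put

$$\nu(z)=E_zX,\quad \mu(z)=E_zY,\quad a_{ij}=\partial_i\nu_j,\quad b_i=\partial_i\mu,\quad \phi_j(z)=E_zh_j.$$

Wong assumes that $h_j$ and $k_{ij}$ are uncorrelated given $Z$. This gives $a\phi=b$, which identifies $\phi$ when $a$ has rank $n$. Three examples show what is left undecided.

Example 1: Let $X$ and $Z$ be scalar. Once $\phi$ is known we may differentiate it, and $\phi'(z)=E_z(h_{11}k_{11})$ is a weighted average of the curvature of the response. The next derivative of $\phi$ mixes $h_{111}$ with $h_{11}$. Can some other use of the data isolate the third derivative, or give the curvature with other weights?

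Example 2: Suppose two subsidies shift two inputs, and we want to know whether the inputs are complements. One may write $\mu=F(\nu)$ and look at the cross derivative $F_{12}$. In general this is misleading. Let $X_1=Z_1+UZ_1Z_2$ with $E(U)=0$, $X_2=Z_2$ and $Y=X_1^2$. Then $\nu(z)=z$ and $F_{12}=4z_1z_2\,\mathrm{var}(U)$, although $X_2$ has no effect on anyone. Wong's assumption fails here. It concerns only first derivatives, so it is not clear that it rules out every such artifact.

Example 3: The assumption identifies the mean of $h_j$. Does it identify the variance of $h_j$, or its mean among subjects with high values of $X$?

We answer these questions for smooth models with bounded variables, a first stage of full rank and a smooth positive observed density. The main result is that the calculus is complete, in the sense in which Pearl's do-calculus is complete (Shpitser and Pearl 2006). An average of a smooth function of $X$, $Y$ and finitely many structural derivatives, at a given value of $Z$, is identified if and only if it can be reached by three explicit rules. The answer is the same at every such observed law. The rules lead to an identity for the interaction of two treatments, which settles example 2. They lead to no identified average, with first-stage weights, of a single third derivative, or of a single second derivative when there are three or more treatments.

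We have not found these results in the literature, but several earlier works are close. For one treatment, the ratio $b/a$ is a compliance-weighted mean of $h_1$ (Angrist, Graddy and Imbens 2000; Chernozhukov, Fernández-Val, Newey and Quintas-Martinez 2026). Conditions that remove the weights were given by Florens, Heckman, Meghir and Vytlacil (2003), Schennach, White and Chalak (2012) and Wong (2021). Wong (2022) identifies the slope of the mean dose-response curve under a different condition. Hoderlein and Mammen (2009) and Kasy (2022) determine how far first order effects, conditional on outcomes, are identified under exogenous variation. For two binary treatments, Kormos, Lieli and Huber (2023) show that the instrumental variable interaction coefficient is confounded by effect heterogeneity.

Necessary and sufficient conditions for identification with discrete treatments are given by Navjeevan, Pinto and Santos (2023) and Goff (2024). The former show that a functional is identified when it lies in the closure of the range of a linear map. Our proof uses a duality of this kind. The additional work is to show that it applies at every regular observed law, and to compute the closure. For this we need a smooth counterpart, with control of the structural derivatives, of the representation theorem conjectured by Pearl (1995) and proved by Gunsilius (2021). Two further ideas are borrowed from analysis: the divergence form of a Jacobian (Ball, Currie and Olver 1981), and the use of fast oscillations to prescribe derivatives (Gromov 1986).

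Section 2 treats interaction effects. Section 3 gives the completeness theorem, and section 4 lists the identified weighted derivatives. All proofs are in section 5.

## 2) The case of interaction effects

From now on $X\in[0,1]^n$, $Y\in[0,1]$, and $Z$ ranges over a closed bounded rectangle $\mathbf Z\subset R^m$. Other bounded ranges reduce to these by rescaling. A *model* consists of a distribution for $U$ and functions $f,g$ with values in these ranges. We require $f$ and $g$ to be smooth, that is, infinitely differentiable in $x$ and $z$, with each derivative bounded uniformly in $u$. The conditions of Wong (2021) are

i) $Z$ is independent of $U$

ii) $h_j$ and $k_{ij}$ are uncorrelated given $Z=z$, for all $i,j,z$

iii) $\mathrm{rank}\,a(z)=n$ for all $z$.

Under (i), $E_z$ is computed by setting $Z=z$ and averaging over $U$. Under all three conditions the equation $a\phi=b$ shows that $\mu$ is locally constant on the level sets of $\nu$. Hence, near any interior point of $\mathbf Z$, we have $\mu=F(\nu)$ for a smooth function $F$, and $\phi=\nabla F(\nu)$. The second derivatives $F_{jl}$, evaluated at $\nu(z)$, are determined by the two regressions.

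**Theorem 1**: Suppose (i), (ii), (iii) hold and $z$ is an interior point. Then for all $i,i',j$,

$$E_z\sum_{l\ne j}h_{jl}(k_{il}k_{i'j}-k_{i'l}k_{ij})=\sum_{l\ne j}F_{jl}(a_{il}a_{i'j}-a_{i'l}a_{ij}).\qquad (2)$$

In particular, if $m=n=2$ then

$$E_z(h_{12}\det k)=F_{12}\det a.\qquad (3)$$

Example 2 (continued): The curvatures $h_{11}$ and $h_{22}$ do not appear in (3). So under (i)–(iii), if the inputs interact for no subject, then $F_{12}=0$. Suppose also that $\det a>0$ and $\det k\ge0$ for all subjects, as when each subsidy raises its own input and does not change the other. Then $F_{12}$ is a nonnegatively weighted average of the subject-level interactions, up to a normalizing factor.

With more treatments, (2) gives only sums of interactions. To see what can be tested, call an observed law *regular* if

- the density $p(x,y|z)$ is smooth and strictly positive on $[0,1]^{n+1}\times\mathbf Z$, and
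- $a(z)$ has rank $n$ and $b(z)$ lies in its column space, for every $z$.

The second requirement is implied by (i)–(iii). Let $\mathcal M(p)$ be the set of models that satisfy (i) and (ii) and generate $p$. For a graph $G$ on $\{1,\dots,n\}$, let $H_G$ be the hypothesis that $\partial^2f/\partial x_j\partial x_l\equiv0$ whenever $j\ne l$ are not adjacent in $G$.

**Theorem 2**: If $G$ is connected, then for every regular $p$ some model in $\mathcal M(p)$ satisfies $H_G$. If $G$ is not connected, then (i)–(iii) and $H_G$ imply that $F_{jl}=0$ whenever $j$ and $l$ lie in different components, and some regular laws violate this restriction.

In particular $\mathcal M(p)$ is nonempty for every regular $p$. The hypothesis that $X_1$ and $X_2$ do not interact can be refuted when they are the only treatments. When a third treatment is present, no regular law refutes it.

## 3) The case of general local averages

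For nonzero multi-indices $\gamma$ and $\alpha$, write $h_\gamma=(\partial_x^\gamma f)(X,U)$ and $k_{\alpha j}=(\partial_z^\alpha g_j)(Z,U)$. A *local quantity* $L$ is a smooth function of $X$, $Y$ and finitely many of the $h_\gamma$ and $k_{\alpha j}$. Let $D_i$ denote differentiation in $z_i$ with $U$ held fixed. It acts on local quantities by the chain rule. With $e_i$ denoting unit vectors,

$$D_iX_j=k_{ij},\quad D_iY=\sum_jh_jk_{ij},\quad D_ih_\gamma=\sum_jh_{\gamma+e_j}k_{ij},\quad D_ik_{\alpha j}=k_{\alpha+e_i,\,j}.$$

Under (i)–(iii) we have three rules for computing averages.

Rule 1: $E_z\psi(X,Y)$ is observed, for any smooth $\psi$.

Rule 2: $E_zh_j=\phi_j$ and $E_z(h_jk_{ij})=\phi_ja_{ij}$, where $\phi$ is the solution of $a\phi=b$.

Rule 3: $E_z(D_iL)=\partial_iE_zL$.

**Definition**: A local quantity is *derivable* if it is a finite linear combination, with constant coefficients, of quantities of the forms

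$$D^\alpha\psi(X,Y),\qquad D^\alpha h_j,\qquad D^\alpha(h_jk_{ij}),\qquad |\alpha|\ge0.\qquad (4)$$

The average $E_{z_0}L$ is *identified at* $p$ if it takes the same value in all models of $\mathcal M(p)$.

We fix $z_0$, so nothing is gained by letting $L$ or the coefficients depend on $z$.

**Theorem 3**: Let $z_0\in\mathbf Z$ and let $L$ be a local quantity.

a) If $p$ is regular, then $E_{z_0}L$ is identified at $p$ if and only if $L$ is derivable.

b) Suppose condition (ii) is dropped, and $p$ is any smooth positive density. Then $E_{z_0}L$ is identified at $p$ if and only if $L$ is a finite sum of terms $D^\alpha\psi_\alpha(X,Y)$.

Identification here may use the whole of $p$, at all values of $z$ and in any nonlinear way. The theorem says that no such use identifies a local average that the three rules miss. Comparing (a) with (b) shows that rule 2 is the entire contribution of condition (ii).

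Example 3 (continued): Suppose $L$ does not involve the first-stage derivatives. Setting these to zero in (4), we see that $L$ is derivable only if $L=\psi(X,Y)+\sum_jc_jh_j$. So at a regular law $E_zh_j^2$ is not identified. Neither is $E_z(w(X)h_j)$ for any smooth nonconstant $w$.

The causal effect $\theta(x)=E(\partial f/\partial x)(x,U)$ of Wong (2021) is evaluated at a fixed $x$, so it is not a local average. Wong notes that $\phi$ alone does not determine it. The construction behind theorem 3 shows that the rest of the observed law does not help.

**Proposition 1**: Let $p$ be regular and let $\Gamma:[0,1]^n\to(0,1)$ be any smooth function. Then some model in $\mathcal M(p)$ has $Ef(x,U)=\Gamma(x)$ for all $x$, and hence $\theta=\nabla\Gamma$.

## 4) The case of weighted causal derivatives

The parameters usually reported are weighted averages of one causal derivative, with weights that describe the response of the treatment to the instrument. A *first-stage weight* is a local quantity $w$, not identically zero, that depends only on $X$ and the $k_{\alpha j}$.

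**Theorem 4**: Let $p$ be regular, let $w$ be a first-stage weight and let $|\beta|\ge1$. Then $E_{z_0}(wh_\beta)$ is identified at $p$ if and only if one of the following holds, with constant coefficients:

a) $h_\beta=h_j$ for some $j$, and $w=c+\sum_ic_ik_{ij}$

b) $n=1$, $h_\beta=h_{11}$, and $w=\sum_ic_ik_{i1}$

c) $n=2$, $h_\beta=h_{12}$, and $w=\sum_{i<i'}c_{ii'}(k_{i1}k_{i'2}-k_{i'1}k_{i2})$.

Normalizing adds no new cases. Suppose $E_{z_0}w\ne0$ in some model of $\mathcal M(p)$, and $E_{z_0}(wh_\beta)/E_{z_0}w$ has the same value in all such models. Then one of (a), (b), (c) holds, and in case (c) that value is zero.

Example 1 (continued): At a regular law, no average of a third or higher derivative with first-stage weights is identified. For the curvature, the only identified weights are the multiples of $k_{11}$.

Case (c) shows that (3) is exceptional. It has no counterpart for $h_{11}$ when $n=2$, and none for any single second derivative when $n\ge3$. Even for $n=2$ the normalizing factor $E_z\det k$ is not identified. It equals $\det a$ under an extra assumption, for instance that $k_{i1}$ and $k_{i'2}$ are uncorrelated for all $i,i'$.

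The negative statements above concern the smooth model (1) with no further restrictions, and the models that prove them oscillate rapidly. We do not treat monotone first stages, prescribed numerical bounds on the derivatives, or densities that vanish somewhere.

## 5) Proofs

**Proof of theorem 1**:

The second derivatives of $g_j$ and the terms in $h_{jj}$ cancel in the difference

$$D_i(h_jk_{i'j})-D_{i'}(h_jk_{ij})=\sum_{l\ne j}h_{jl}(k_{il}k_{i'j}-k_{i'l}k_{ij}).$$

By rules 2 and 3, the expectation of the left side is

$$\partial_i(\phi_ja_{i'j})-\partial_{i'}(\phi_ja_{ij})=a_{i'j}\partial_i\phi_j-a_{ij}\partial_{i'}\phi_j.$$

Substituting $\partial_i\phi_j=\sum_lF_{jl}a_{il}$ gives (2). Taking $i=1$ and $i'=j=2$ gives (3). ∎

The remaining proofs rest on one construction. Call $(p,\varphi,M)$ a *target* if $p$ is a smooth positive conditional density on $[0,1]^{n+1}\times\mathbf Z$, the functions $\varphi:\mathbf Z\to R^n$ and $M:\mathbf Z\to R^{m\times n}$ are smooth, and

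$$\sum_jM_{ij}(z)=\partial_i\iint y\,p(x,y|z)\,dx\,dy.\qquad (5)$$

Two functions *agree to order* $r$ if their $z$-derivatives of order at most $r$ coincide at $z_0$, for all values of their other arguments.

**Lemma 1**:

a) For every target and every connected graph $G$, some model satisfying (i) and $H_G$ generates $p$ and has $E_zh_j=\varphi_j(z)$ and $E_z(h_jk_{ij})=M_{ij}(z)$ for all $z$.

b) Suppose two targets have $p$ and $\varphi$ agreeing to order $r+1$, and $M$ agreeing to order $r$. Then their models can be chosen with the same $U$, the same $f$, and first stages that agree to order $r$.

**Proof**:

We build three kinds of subpopulation and mix them. The label of the subpopulation is part of $U$.

We first note how to specify a first stage by a density. Suppose $\lambda(x|z,u)$ is a density on $[0,1]^n$ that is bounded away from zero and has each $(x,z)$-derivative bounded uniformly in $u$. Adjoin to $u$ an independent uniform vector $V$, and let $g$ apply the successive conditional quantile functions of $\lambda$ to $V$ (Rosenblatt 1952). Then $X$ has density $\lambda$ given $(z,u)$. The equations that define $g$ have a triangular $x$-Jacobian whose diagonal is bounded away from zero. Implicit differentiation shows that $g$ is smooth with uniform bounds. It also shows that if two such densities agree to some order, then so do their first stages.

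*Step 1: a subpopulation with any smooth positive density $p$.*

Let $W_1,\dots,W_5$ be independent antisymmetric $3\times3$ matrices of norm at most $\pi$, such that each $e^{W_s}$ is a uniformly distributed rotation. Choose smooth functions $\chi_1,\dots,\chi_5$ on $[0,1]$, each supported in an interval of length less than $1/3$, such that at every point at least one of them equals 1. Put

$$R(t)=e^{\chi_1(t)W_1}\cdots e^{\chi_5(t)W_5}.$$

Each $R(t)$ is a uniform rotation, since one of its independent factors is. Also, $R(t)$ and $R(t')$ are independent when $|t-t'|\ge1/3$.

For $v$ on the unit sphere in $R^3$ let $H(v)=(1+v_3)/2$. This is uniform on $[0,1]$ when $v$ is uniform. For a smooth curve $v(t)$ on the sphere, to be chosen below, set

$$f(x)=H\big(R(x_1)v(x_1)\big),$$

where the dependence on $u$ is suppressed. Then $f(x)$ is uniform, and $f(x)$ and $f(x')$ are independent when $|x_1-x_1'|\ge1/3$.

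Let $\kappa\ge0$ be smooth and 1-periodic, with integral 1 over a period, and let it vanish on $[-1/3,1/3]$. With $\bar p(x|z)=\int p(x,y|z)\,dy$, define

$$\lambda(x|z,u)=p(x,f(x)|z)-\int\kappa(x_1-x_1')\{p(x',f(x')|z)-\bar p(x'|z)\}\,dx'.\qquad (6)$$

Its integral over $x$ is exactly 1. To make it positive, write the integral in (6) as

$$\int\Phi(t,v(t))\,dt-\iint\Phi(t,v)\,dt\,dv,\qquad (7)$$

where $dv$ is the uniform probability on the sphere and

$$\Phi(t,v)=\kappa(x_1-t)\int p\big(t,x_2',\dots,x_n',H(R(t)v)\,\big|\,z\big)\,dx_2'\cdots dx_n'.$$

The Lipschitz constant of $\Phi$ has a bound that does not depend on $x$, $z$, $u$ or the curve. Cut $[0,1]$ into short intervals and the sphere into small cells of equal area. Within each interval let $v(t)$ rest for equal times at one point of each cell, moving between these points in a small fraction of the time. This makes (7) uniformly smaller in absolute value than $\frac12\min p$, so $\lambda\ge\frac12\min p$.

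We use $\lambda$ as the first stage. Wherever $\kappa(x_1-x_1')\neq0$, the expression in braces in (6) has mean zero and is independent of $f(x)$. Hence for any bounded $\psi$,

$$E_z\psi(X,Y)=E\int\psi(x,f(x))\,\lambda(x|z,U)\,dx=\iint\psi(x,y)\,p(x,y|z)\,dx\,dy.$$

*Step 2: a subpopulation that controls $E_zh_j$.*

Let $\varrho(\cos T,\sin T)$ be two coordinates of a uniform point on the sphere, so that $T$ is a uniform angle independent of $\varrho$. For a positive integer $N$ and a smooth function $\tau$ with $|\tau|\le1/2$, put $\vartheta=2\pi Nx_j+T$ and

$$f(x)=\tfrac12(1+\varrho\cos\vartheta),\qquad \lambda(x|z,u)=1-\tau(z)\sin\vartheta.$$

For each $x$, $f(x)$ is uniform, and $E(\sin\vartheta\mid f(x))=0$ by symmetry. So the observed density is identically 1, whatever $N$ and $\tau$ are. We have

$$E_zh_j=\tfrac12\pi N\tau(z)E(\varrho),$$

and the other $h_l$ vanish. By taking $N$ large we can make $E_zh_j$ any smooth function of $z$.

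*Step 3: a subpopulation that controls $E_z(h_jk_{ij})$.*

Fix $i$, two indices $j\ne l$, and any smooth function $\tau$. Let $(x^*,y^*)$ have a smooth density supported in $[1/3,2/3]^{n+1}$, and let $T,T'$ be uniform angles, all three independent. Put

$$\varrho=\tfrac1{10}\sqrt{2+\cos(T+z_i)},\qquad \Theta=T'+\tau(z)\sin(T+z_i).$$

Let $\xi\in R^n$ have $\xi_j=\varrho\cos\Theta$, $\xi_l=\varrho\sin\Theta$ and all other coordinates zero. Set

$$g(z)=x^*+\xi,\qquad f(x)=y^*+\tfrac12(x_j-x_j^*)(x_l-x_l^*).$$

These take values in the required ranges. The pair $(T+z_i,\Theta)$ is uniform on the torus. So the observed density is smooth and depends on neither $z$ nor $\tau$. Since $h_j=\xi_l/2$ and $h_l=\xi_j/2$, all components of $E_zh$ vanish. Averaging first over $T'$ and then over $T$ gives

$$E_z(h_lk_{i'l})=-E_z(h_jk_{i'j})=\tfrac14E(\varrho^2\,\partial_{i'}\Theta)=\frac{\tau(z)}{800}\,I(i'=i).\qquad (8)$$

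*Step 4: mixing.*

Take a spanning tree of $G$. Use one subpopulation from step 2 for each $j$, and one from step 3 for each $i$ and each edge $\{j,l\}$ of the tree. Give each of them a small weight $\eta$. Their observed densities are fixed and bounded, so subtracting their contributions from $p$ leaves a smooth positive function. Normalize this function and generate it by step 1, with the remaining weight. The mixture generates $p$ for every choice of the functions $\tau$, and it satisfies $H_G$.

Choose $N$ and the $\tau$'s of step 2 so that the mixture has $E_zh=\varphi$. Let $M^0_{ij}$ be its value of $E_z(h_jk_{ij})$ when all the $\tau$'s of step 3 are zero. By the chain rule $M^0$ satisfies (5), so every row of $M-M^0$ sums to zero. A vector with sum zero is, in a unique way, a linear combination of the vectors $e_l-e_j$ over the edges of a spanning tree. By (8) we can therefore choose the $\tau$'s of step 3 to obtain $M$. This proves (a).

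For (b), choose $\eta$, the curve $v(t)$ and $N$ to suit both targets. Then $U$ and $f$ are common to the two models. Formula (6) at $z$ is linear in $p(\cdot,\cdot|z)$, so the first stages of step 1 agree to order $r+1$. The same follows for their contributions to $E_zh$, then for the $\tau$'s of step 2, and then for the first stages of step 2. The matrices $M^0$ involve one derivative of these first stages, so they agree to order $r$. Hence so do the $\tau$'s and the first stages of step 3. ∎

**Proof of theorem 2**:

For regular $p$, let $\phi$ solve $a\phi=b$. It is smooth, and $(p,\phi,M)$ with $M_{ij}=\phi_ja_{ij}$ is a target. Since $E_zk_{ij}=a_{ij}$, a model that generates $p$ belongs to $\mathcal M(p)$ exactly when it has $E_zh=\phi$ and $E_z(h_jk_{ij})=M_{ij}$. So the first claim follows from lemma 1.

Now let $S$ be a component of a disconnected $G$, and sum (2) over $j\in S$. On both sides the terms with $l\in S$ cancel in pairs. Under $H_G$ the other terms on the left vanish. What remains is $aCa^T=0$, where $C_{lj}=-C_{jl}=F_{jl}$ for $j\in S$, $l\notin S$, and the other entries of $C$ are zero. Since $a$ has rank $n$, $C=0$. Finally, for small $\epsilon>0$ the law

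$$p=\{1+\epsilon z_jz_l(2y-1)\}\prod_{s=1}^n\{1+\epsilon z_s(2x_s-1)\}$$

is regular and has $F_{jl}=6/\epsilon\neq0$. ∎

**Proof of theorem 3**:

The three rules give the "if" statements. We prove "only if" in (a), and then indicate the changes for (b).

Let $L$ involve derivatives of order at most $r$. Let $\mathcal J$ be the space of values of $(X,Y)\in(0,1)^{n+1}$ together with all $h_\gamma$ and $k_{\alpha j}$ of order at most $r+2$. Let $\mathcal D$ be the span of the functions (4) with $|\alpha|\le r+1$. Let $\mathcal F\subset\mathcal D$ be the finite-dimensional span of those of the last two forms. Suppose $E_{z_0}L$ is identified at $p$.

*Step 1: a compactly supported signed measure $\sigma$ on $\mathcal J$ that annihilates $\mathcal D$ also annihilates $L$.*

Since $\mathcal D$ contains the constants, we may rescale so that $\sigma=\sigma_+-\sigma_-$ for two probability measures $\sigma_\pm$.

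We turn each point $\omega$ of the support into a subject $(f_\omega,g_\omega)$ whose values and derivatives at $z_0$ are given by $\omega$. To do so, take the Taylor polynomials specified by $\omega$ and multiply their nonconstant parts by cutoff functions equal to 1 near the point of expansion. With cutoffs of a common small radius, all these functions have uniformly bounded derivatives, and their values stay a fixed distance from the boundaries of their ranges.

Draw $\omega$ from $\sigma_\pm$. Independently draw $(s,t)\in R^{n+1}$ from a smooth density $\rho_\delta$ supported in a small ball of radius $\delta$. Set

$$g=g_\omega+s,\qquad f=f_\omega(\cdot-s)+t.$$

This translates $(X,Y)$ by $(s,t)$ and changes none of the $h$'s and $k$'s. The two resulting populations have smooth densities

$$q_\pm(x,y|z)=\int\rho_\delta\big(x-g_\omega(z),\,y-f_\omega(g_\omega(z))\big)\,d\sigma_\pm(\omega).$$

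Let $\varphi_\pm$ and $M_\pm$ be their values of $E_zh_j$ and $E_z(h_jk_{ij})$. Each $z$-derivative of order at most $r+1$ of $q_\pm$, $\varphi_\pm$ or $M_\pm$ at $z_0$ is the integral of a member of $\mathcal D$ against $\sigma_\pm$. Hence the two triples agree to order $r+1$.

With $M_{ij}=\phi_ja_{ij}$ and $\eta$ small, the triples

$$\frac{(p,\phi,M)-\eta\,(q_\pm,\varphi_\pm,M_\pm)}{1-\eta}\qquad (9)$$

are targets, and they agree to order $r+1$. By lemma 1(b) they have models with the same value of $E_{z_0}L$. Mix each of these, with weight $1-\eta$, with the corresponding population above. Both mixtures belong to $\mathcal M(p)$.

Their values of $E_{z_0}L$ differ by $\eta\int L_\delta\,d\sigma$, where $L_\delta$ is the average of $L$ over the translations. By identification this difference is zero. Letting $\delta\to0$ gives $\int L\,d\sigma=0$.

*Step 2: $L$ belongs to $\mathcal D$.*

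By step 1 and the Hahn–Banach and Riesz theorems, $L$ is a uniform limit of members of $\mathcal D$ on every compact subset of $\mathcal J$. So there are functions

$$L^{(s)}=\sum_{|\alpha|\le r+1}D^\alpha\psi^{(s)}_\alpha(X,Y)+\Lambda^{(s)},\qquad \Lambda^{(s)}\in\mathcal F,$$

that converge to $L$ locally uniformly. They are polynomials of bounded degree in the $h$'s and $k$'s, with coefficients depending on $(x,y)$. Therefore $L$ is such a polynomial, and the coefficients converge locally uniformly. The coefficients of $L$ are smooth on the closed cube, because $L$ is.

For $\alpha\ne0$ the chain rule gives

$$D^\alpha\psi(X,Y)=\sum_j\Big(\frac{\partial\psi}{\partial x_j}+h_j\frac{\partial\psi}{\partial y}\Big)k_{\alpha j}+\text{terms of degree at least 2 in the }k\text{'s}.\qquad (10)$$

Members of $\mathcal F$ have constant coefficients and are linear in the $h$'s. So in $L^{(s)}$:

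- the term free of $h$'s and $k$'s is $\psi_0^{(s)}$;
- the coefficient of $k_{\alpha j}$ is $\partial\psi^{(s)}_\alpha/\partial x_j$;
- the coefficient of $h_1k_{\alpha1}$ is $\partial\psi^{(s)}_\alpha/\partial y$ plus a constant.

For $\alpha\neq0$ we have $D^\alpha1=0$ and $D^\alpha Y\in\mathcal F$. We may thus assume that $\psi_\alpha^{(s)}$ and its $y$-derivative vanish at the center of the cube. The list above then shows that $\psi_0^{(s)}$, and the gradient of every other $\psi_\alpha^{(s)}$, converge locally uniformly to functions that are smooth on the closed cube. Hence each $\psi_\alpha^{(s)}$ converges locally uniformly to a function $\psi_\alpha$ that is smooth on the closed cube.

It follows that $D^\alpha\psi^{(s)}_\alpha\to D^\alpha\psi_\alpha$ as distributions on $\mathcal J$, and so $\Lambda^{(s)}\to L-\sum_\alpha D^\alpha\psi_\alpha$ as distributions. The space $\mathcal F$ is finite-dimensional, so it contains this limit. This proves (a).

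For (b), let $\mathcal D$ be spanned by the functions $D^\alpha\psi$ alone, and take $\mathcal F=0$. In step 1 replace (9) by the targets with density $(p-\eta q_\pm)/(1-\eta)$, with $\varphi=0$, and with $M$ zero outside its first column, which is fixed by (5). The densities agree to order $r+1$ and the matrices to order $r$, so lemma 1(b) applies. In step 2 the coefficient of $h_1k_{\alpha1}$ is now exactly $\partial\psi^{(s)}_\alpha/\partial y$, and we normalize only the value of $\psi_\alpha^{(s)}$ at the center. ∎

**Proof of proposition 1**:

Follow the proof of lemma 1 for the target $(p,\phi,M)$ with $M_{ij}=\phi_ja_{ij}$. In the subpopulations of steps 2 and 3, $Ef(x,U)$ is a smooth function that does not depend on $N$ or $\tau$. So for small $\eta$ it suffices to give the subpopulation of step 1 a certain smooth mean response $\Gamma_0$ with values in $(0,1)$.

Let $\Psi_x$ be the distribution function on $[0,1]$ with density proportional to $e^{t(x)y}$, where $t(x)$ is chosen to make the mean $\Gamma_0(x)$. The function $t$ is smooth. Take the law that step 1 is required to generate, and apply step 1 instead to its image under $(x,y)\mapsto(x,\Psi_x(y))$. Then replace $f(x)$ by $\Psi_x^{-1}(f(x))$. This generates the required law, and the new $f(x)$ has distribution function $\Psi_x$. The $\tau$'s are chosen as before. ∎

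**Proof of theorem 4**:

The listed quantities are derivable: (a) by rule 2, (b) because $D_ih_1=h_{11}k_{i1}$, and (c) by the proof of theorem 1.

We treat the two converse statements together. If $E_{z_0}(wh_\beta)$ is identified, put $\bar h=0$. If the ratio is identified, let $\bar h$ be its value. In the second case $E_{z_0}\{w(h_\beta-\bar h)\}=0$ whenever $E_{z_0}w\ne0$. Since $\mathcal M(p)$ is closed under mixing, this holds throughout $\mathcal M(p)$. In both cases theorem 3 gives

$$w(h_\beta-\bar h)=\sum_\alpha D^\alpha\psi_\alpha(X,Y)+\Lambda,$$

where $\Lambda$ is a combination of the last two forms in (4).

The left side does not depend on $y$. Reading off coefficients by (10), we see that $\psi_0$ and the gradients of the other $\psi_\alpha$ do not depend on $y$. So each of the latter is a function of $x$ plus a constant multiple of $y$, and we move these multiples into $\Lambda$. Separating the terms with and without $h$'s gives

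$$wh_\beta=\Lambda,\qquad -\bar hw=\sum_\alpha D^\alpha\psi_\alpha(X).$$

If $w$ is as in (c), it has no term of degree 0 or 1 in the $k$'s. Then (10) forces the last sum to vanish, so $\bar h=0$.

It remains to solve $wh_\beta=\Lambda$. Write $\Lambda=A+B$ with

$$A=\sum_jA_j(D)h_j,\qquad B=\sum_{i,j}B_{ij}(D)(h_jk_{ij}),$$

for polynomials $A_j$ and $B_{ij}$ on $R^m$. The coefficient of $h_\gamma$ is homogeneous in the $k$'s, of degree $|\gamma|-1$ in $A$ and of degree $|\gamma|$ in $B$. So for $\gamma\ne\beta$ it vanishes in $A$ and in $B$ separately.

*The sum $A$.* If all the $A_j$ are constant, then $A=0$, or $h_\beta=h_j$ and $A=ch_j$. Otherwise some $A_j$ contains a monomial $\zeta^\alpha$ with $\alpha\ne0$. Then $A$ contains the monomial $h_{jl}k_{\alpha l}$ for every $l$, which forces $n=1$ and $h_\beta=h_{11}$. If $A_1$ has degree $d$, the coefficient of the $(d+1)$th derivative of $f$ is the leading part of $A_1$ evaluated at $(k_{11},\dots,k_{m1})$, which is nonzero. So $d=1$. Also $A_1(0)=0$, since $h_1$ cannot occur. This is case (b).

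*The sum $B$.* Write $B_j=(B_{1j},\dots,B_{mj})$ and $Q_j(\zeta)=\zeta\cdot B_j(\zeta)$. Since $B$ does not involve $X$ or $Y$, we may test it at $z=0$ on any functions with $g(0)=0$. If $f$ is a monomial other than $x^\beta$, the result must be zero.

Take $g_j=e^{\zeta\cdot z}-1$. Then $f=x_j$ gives $Q_j(\zeta)$, and $f=x_j^2$ gives $Q_j(2\zeta)-2Q_j(\zeta)$. At least one of these two polynomials vanishes, so $Q_j$ is linear. Thus $C_j=B_j-B_j(0)$ satisfies $\zeta\cdot C_j(\zeta)=0$, and

$$B=\sum_{i,j}B_{ij}(0)h_jk_{ij}+C,\qquad C=\sum_{i,j}C_{ij}(D)(h_jk_{ij}).$$

The coefficient of $h_j$ in $C$ is $\sum_iC_{ij}(D)\partial_ig_j=0$. So the first sum is either zero or of the form (a), and $C$ contains no $h_\gamma$ with $\gamma\neq\beta$.

For $j\ne l$, take $f=x_jx_l$, $g_j=e^{\zeta\cdot z}-1$ and $g_l=e^{\zeta'\cdot z}-1$. Then $C$ takes the value

$$\zeta\cdot C_j(\zeta+\zeta')+\zeta'\cdot C_l(\zeta+\zeta')=\zeta\cdot(C_j-C_l)(\zeta+\zeta').$$

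Since $\zeta$ and $\zeta+\zeta'$ vary freely, $C_j=C_l$ unless $h_\beta=h_{jl}$. If $n\ge3$, that one pair can be linked through a third index. So all the $C_j$ are equal, except possibly when $n=2$ and $h_\beta=h_{12}$. When they are all equal,

$$C=\sum_iC_{i1}(D)D_iY=0.$$

In the exceptional case put $P=C_1-C_2$. Subtracting $\sum_iC_{i2}(D)D_iY=0$ gives $C=\sum_iP_i(D)(h_1k_{i1})$. Take $f=x_1x_2^2$, $g_1=e^{\zeta\cdot z}-1$ and $g_2=e^{\zeta'\cdot z}-1$. We obtain

$$\zeta\cdot\{P(\zeta+2\zeta')-2P(\zeta+\zeta')+P(\zeta)\}=0.$$

So for each $\zeta$ the polynomial $\zeta'\mapsto\zeta\cdot P(\zeta+\zeta')$ is affine, and hence $P$ is affine. Since $P(0)=0$ and $\zeta\cdot P(\zeta)=0$, we have $P_i(\zeta)=\sum_{i'}c_{ii'}\zeta_{i'}$ with $c$ antisymmetric. Then

$$C=\sum_{i,i'}c_{ii'}D_{i'}(h_1k_{i1})=h_{12}\sum_{i<i'}c_{ii'}(k_{i1}k_{i'2}-k_{i'1}k_{i2}),$$

which is case (c). ∎
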